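# Near-optimal smooth sparse coding of Gaussian video by cascades of thresholding and local competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally competitive algorithms (LCAs) were proposed as a way for neural circuits to produce codes that are sparse, accurate and smooth in time. For non-convex sparsity costs, it has not been known how much such circuits must lose against unrestricted centralized coders. We score a coder by a weighted sum of mean-squared error (MSE), a coefficient cost such as the $\ell^0$ norm, and the mean-squared rate of change of its coefficients. The stimulus is Gaussian video with separable space-time covariance and bounded power per node. For every dictionary with a bounded upper frame bound, and every positive weight on smoothness, we prove that a layered form of the LCA comes within $\epsilon$ per node of the best memoryless coder of any complexity. Its nodes interact only through the Gram matrix, and neither its depth nor its number of units per node depends on the dimension. It follows that a memoryless coder can beat such circuits on sparsity and MSE only by being brittle. We prove that suitable gains exist, but do not give an efficient rule for learning them.

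## 1 Introduction

The sparse coding hypothesis holds that sensory populations represent a stimulus with a few elements of an overcomplete dictionary (Olshausen and Field, 1996). The hypothesis has a computational difficulty. Choosing the best few elements is NP-hard (Natarajan, 1995), while a cortical circuit has only simple units, local interactions and little time.

Rozell et al. (2008) answered with the *locally competitive algorithm* (LCA), in which thresholded leaky integrators inhibit one another according to the overlap of their receptive fields. They also argued that sparsity is not the only goal. Greedy coders are *brittle*: a small change in the stimulus can replace most of the code. In their simulations, a hard-thresholding LCA was about as sparse as Matching Pursuit and much more regular in time. This leaves a basic question open. Once regularity is counted, does a circuit give anything up by using only thresholding and local competition?

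We show that it need not, provided each dictionary element may have a fixed number of units arranged in layers. We call this circuit a *cascade*. For Gaussian video of bounded power and any dictionary with a bounded upper frame bound, some cascade nearly minimizes the combination of MSE, sparsity cost and temporal roughness over *all* memoryless coders (Theorem 1). The dictionary may be coherent, dense and deterministic, and the cost may be the $\ell^0$ norm. The depth is polynomial, and the number of units per node exponential, in the accuracy parameters. Both are independent of the dimension.

We then extend the result to non-Gaussian stimuli whose Gaussian latent variables are available to the circuit (Theorem 2). We show that cascades are globally stable (Proposition 3), and that any memoryless coder that beats them on MSE and sparsity must be brittle (Theorem 4). Finally, we show that Theorem 1 fails when roughness carries no weight (Proposition 5).

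## 2 Background and related work

### 2.1 Sparse approximation of time-varying stimuli

Let $\Phi$ be an $N\times M$ dictionary with unit-norm columns. Let $G=\Phi^t\Phi$ be its Gram matrix, and let $b=\Phi^ts$ be the driving input produced by a stimulus $s$.

Our video model is $s(t)=\Psi z(t)$, where $\Psi$ is any matrix of full column rank. The coordinates of $z(t)$ are independent copies of a smooth, centered, stationary Gaussian process, scaled so that the process and its derivative have unit variance. Thus $z(t)$ and $\dot z(t)$ are independent standard Gaussian vectors. The spatial covariance $\Psi\Psi^t$ is arbitrary.

A *coder* is any measurable map $s\mapsto a(s)\in\mathbb R^M$ with $\mathbb E\|a(s)\|^2<\infty$. Coders are memoryless, but there is no limit on the computation they perform. The *roughness* of a coder is

$$\mathcal R(a)=\mathbb E\|\nabla_z a\|_F^2,$$

with $\mathcal R(a)=\infty$ if there is no square-integrable weak gradient. For a Lipschitz coder this equals $\mathbb E\|\frac{d}{dt}a(s(t))\|^2$, the objective of slow feature analysis (Wiskott and Sejnowski, 2002). We study the energy

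$$E_\kappa(a)=\mathbb E\Big[\tfrac12\|s-\Phi a\|^2+\sum_m C(a_m)\Big]+\frac\kappa2\,\mathcal R(a).\tag{1}$$

The static part $E_0$ is the mean of the usual LCA energy, with the tradeoff parameter absorbed into $C$.

For $B\ge2$, we call the problem *$B$-admissible* if:

- $\|\Phi\|^2\le B$ in operator norm;
- $\mathbb E\|s\|^2\le BM$; and
- $C$ is even, $C(0)=0$, $C$ is non-decreasing on $[0,\infty)$, and $C(x+1)-C(x)\le B$ for $x\ge0$.

The first condition holds for every tight frame of redundancy at most $B$, whatever its coherence. For suitable $B$, the third covers the $\ell^p$ costs for $0\le p\le1$ and all the ideal costs of Rozell et al. (2008).

### 2.2 Sparse coding in neural circuits

Convergence of LCAs to critical points of their energy was studied by Balavoine et al. (2012). For the $\ell^1$ cost and dictionaries with the restricted isometry property, there are tracking bounds (Balavoine et al., 2014) and convergence rates for firing-rate variants (Centorrino et al., 2023). Gregor and LeCun (2010) unrolled iterative thresholding into a trainable layered network, and our cascades are networks of that general kind. Chen et al. (2018) address the temporal variability of sparse codes by learning a smooth embedding of them. To our knowledge, no earlier result compares a local circuit with the best possible coder for a non-convex cost on a general dictionary.

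### 2.3 Other related work

The closest theorems concern message passing on random matrices. Montanari and Wein (2022) showed that constant-degree polynomials cannot beat approximate message passing in rank-one matrix estimation. Li (2026) and Fu et al. (2026) treat growing degrees. Message passing also attains the best value available to Lipschitz algorithms in mean-field spin glasses (El Alaoui et al., 2021; Huang and Sellke, 2022) and in Gaussian projection pursuit (Huang et al., 2026).

These results identify a limiting value by using the randomness of the matrix. Gorini et al. (2026) analyze first-order methods on certain deterministic matrices as well. A cascade resembles a general first-order method (Celentano et al., 2020) with node-dependent parameters. In our setting the matrix is arbitrary and no limiting formula is available, so we build the circuit from the optimal coder itself.

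Several ingredients are classical. The spectral shift obtained by differentiating the Ornstein–Uhlenbeck operator underlies the work of Bakry and Émery (1985) and Helffer and Sjöstrand (1994). Cesaroni et al. (2012) use it for semilinear equations in Gauss space. Solving a linear system by sampling its Neumann series is due to von Neumann and Ulam (Forsythe and Leibler, 1950). Multiplication by threshold units through approximate squaring appears in Yarotsky (2017).

## 3 Locally competitive cascades for sparse coding

### 3.1 Architecture of cascades

A cascade of *depth* $L$ and *size* $K$ has one node for each dictionary element. Node $m$ holds internal states $u^1_m,\dots,u_m^L\in\mathbb R^K$. Their firing rates are $y^l_m=T_\lambda(u^l_m)$, where $T_\lambda(u)=\max(u-\lambda,0)$ acts on each entry. The dynamics are

$$\begin{aligned}\tau\dot u^1_m&=-u^1_m+\theta^1_m+w_mb_m,\\ \tau\dot u^{l+1}_m&=-u^{l+1}_m+\theta^{l+1}_m+A^l_my^l_m-W^l_m\sum_{n\ne m}G_{m,n}\,y^l_n.\end{aligned}\tag{2}$$

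The output coefficient is $y^L_{m,1}-y^L_{m,2}$. The biases $\theta^l_m$ are unrestricted. The gains, which are the entries of $w_m$, $A^l_m$ and $W^l_m$, lie in $[-K,K]$.

As in the LCA, a node sees the stimulus only through $b_m$, and it sees other nodes only through sums weighted by $G_{m,n}$. The differences are that a node has many units, that gains vary between nodes and may have either sign, and that competition runs from one layer to the next.

For a fixed stimulus, (2) has a unique steady state, found layer by layer. We identify the cascade with its steady-state output $\tilde a(s)$. Each layer has Lipschitz constant at most $\Gamma=BK^2$, and $\tilde a$ is $\Gamma^L$-Lipschitz as a function of $b$.

### 3.2 Sparse approximation by cascades

**Theorem 1.** *There is an absolute constant $p_0$ with the following property. Let $B\ge2$ and $0<\kappa,\epsilon\le1$, and put $P=(B/\kappa\epsilon)^{p_0}$. For every $B$-admissible problem with the Gaussian video of Section 2.1, there is a cascade $\tilde a$ of depth at most $P$ and size at most $e^P$ such that*

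$$E_\kappa(\tilde a)\le\inf_aE_\kappa(a)+\epsilon M.$$

*The infimum is over all memoryless coders.*

A near-optimal code can therefore be computed with a constant number of multiplications by $G$ and $O(M)$ further operations. Each coefficient depends only on driving inputs within $P$ steps in the graph of overlapping receptive fields. The restriction $\kappa\le 1$ only simplifies the bound: for larger $\kappa$ the same proof applies with constants that also depend on $\kappa$.

Theorem 1 does not follow from universal approximation. A general polynomial coder of degree $D$ has on the order of $MN^D$ parameters, while a cascade has $O(M)$. The theorem rests on a special property of minimizers.

To see this property, suppose that $C$ is smooth, and let $\mathcal N=-\Delta+z\cdot\nabla$ be the Ornstein–Uhlenbeck operator. A minimizer of (1) formally satisfies

$$(\kappa\mathcal N+G)a+C'(a)=b,\qquad \kappa\mathcal N+G+C''(a)\succeq0.$$

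Now differentiate the first relation $r$ times with respect to the stimulus. The $r$-th derivative of $a$ is acted on by the operator in the second relation *plus $\kappa r$*. Apart from the input, the remaining terms are products of lower derivatives at a single node.

Although the problem is not convex, each derivative of its solution thus solves a well-conditioned linear system in which nodes are coupled only by $G$. A circuit can solve these systems in turn and sum the Taylor series. All that it needs to know about the non-convex solution is the value of each coefficient at a bounded number of reference stimuli. These values determine its gains. Appendices A–D give the proof.

### 3.3 Extension: non-Gaussian stimuli

Let $\sigma$ be a smooth scalar function whose derivatives of every positive order are bounded. Consider stimuli generated by

$$s^0=\Psi_0z,\qquad s^j=\Psi_j\,\sigma(s^{j-1})\quad(1\le j\le q),\qquad s=s^q,\tag{3}$$

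where $\sigma$ acts on each entry, $\|\Psi_j\|\le B$, and all dimensions are at most $M$. The case $q=1$, $\Psi_0=I$ is a mixture of independent non-Gaussian sources.

**Theorem 2.** *Let the problem be $B$-admissible, with stimulus (3). Allow coders to be functions of $z$. Drive node $m$ of a cascade by $z_m$, and allow connections through $\Psi_0,\dots,\Psi_q$ and $\Phi^t$ as well as $G$, padding with zeros where needed. Then the energy bound of Theorem 1 holds, with depth and size depending only on $B,\kappa,\epsilon,q$ and $\sigma$.*

When $z\mapsto s$ is invertible, these coders are exactly the functions of $s$, and the cascade is preceded by the fixed front end $s\mapsto z$. We make no claim about recovering $z$ in other cases. The proof is in Appendix E.

## 4 Cascade system properties

This section concerns $B$-admissible problems with Gaussian stimuli. The proofs are in Appendix F.

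### 4.1 Stability

Theorem 1 describes steady states, so we must check that the circuit follows them when the stimulus moves. Let $e^l(t)\in\mathbb R^{MK}$ be the difference between layer $l$ and its steady state for the current input. Put $V=\sum_l(2\Gamma)^{-l}\|e^l\|$.

**Proposition 3.** *For every cascade, every initial state and every Lipschitz input $b(t)$,*

$$V(t)\le e^{-t/2\tau}V(0)+2\tau\sup\|\dot b\|.$$

*The output differs from $\tilde a(s(t))$ by at most $2(2\Gamma)^LV(t)$.*

No condition on the active set or on switching times is needed.

### 4.2 Sparsity and representation error

One may object that (1) favors circuits by charging for roughness. The next result compares coders on MSE and sparsity alone. Let $s=\Psi z$ and $s'=\Psi z'$ be two frames with correlation $\rho$, meaning that $z'=\rho z+\sqrt{1-\rho^2}\,z''$ for an independent copy $z''$ of $z$.

**Theorem 4.** *Let $0<\epsilon\le1$ and $0\le\rho<1$, and put $P=\big(4B/(\epsilon(1-\rho))\big)^{p_0}$. For every $B$-admissible Gaussian problem there is a cascade $\tilde a$, of depth at most $P$ and size at most $e^P$, such that every memoryless coder $a$ satisfies*

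$$E_0(\tilde a)\le E_0(a)+\epsilon M\qquad\text{or}\qquad \mathbb E\|a(s)-a(s')\|^2\ge\Big(\frac{\epsilon}{14B}\Big)^4M.$$

The second bound does not depend on $\rho$. Suppose that, as the dimension grows, a family of coders beats cascades of every fixed depth and size by a fixed margin per node. Then its coefficients change by a fixed amount per node between arbitrarily similar frames. In this sense, brittleness is unavoidable for any memoryless method that improves on local competition.

In particular, cascades match every coder with a dimension-free Lipschitz constant $L_0$, however large the network that computes it. For such a coder the left side of the second inequality is at most $2L_0^2B(1-\rho)M$, so that alternative fails when $\rho$ is close to one.

### 4.3 The role of smoothness

**Proposition 5.** *There is an $\epsilon_0>0$ such that, for all $L$ and $K$, some $2$-admissible problem with white Gaussian stimuli and an $\ell^0$ cost has*

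$$E_0(\tilde a)\ge\inf_aE_0(a)+\epsilon_0M$$

*for every cascade of depth $L$ and size $K$.*

Thus Theorem 1 has no analogue at $\kappa=0$, and the second alternative in Theorem 4 cannot be removed.

## 5 Conclusions and future work

Rozell et al. (2008) presented neural plausibility and temporal regularity as two advantages of the LCA. Our results link them. For admissible Gaussian problems, once a memoryless code is required to vary smoothly, requiring that it be computed by layered thresholding and local competition costs arbitrarily little more.

There are three main limits. First, the gains come from a global minimizer, and we do not know when they can be learned efficiently. Second, the size bound is far too large to be biologically realistic, and we do not claim that the original one-unit LCA is near-optimal. Third, the comparison excludes coders with memory, including those that use the hysteresis of the hard-thresholding LCA. Measuring what memory adds is a natural next problem.

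## A Notation and standard facts

Put $\Theta=B/\kappa\epsilon\ge2$. A quantity is *polynomial* if it is at most $\Theta^{O(1)}$, and *exponential* if it is at most $\exp(\Theta^{O(1)})$. The implied constants are absolute. We regard coders as functions of $z$. For a random vector $f\in\mathbb C^M$, write $\|f\|_*^2=M^{-1}\mathbb E\|f\|^2$.

Let $f=\sum_df_d$ be the expansion of a function of a standard Gaussian vector by Hermite degree. Then $\mathcal Nf=\sum_d d\,f_d$, and we put $\Pi_Df=\sum_{d\le D}f_d$. We use four standard facts (Janson, 1997).

- **(G1)** $\mathcal R(f)=\sum_d d\,\mathbb E\|f_d\|^2$. In particular, $\sum_m\operatorname{Var}f_m\le\mathcal R(f)$.
- **(G2)** For $0\le\rho\le1$, the operator $U_\rho f(x)=\mathbb E_{x'}f(\rho x+\sqrt{1-\rho^2}\,x')$, with $x'$ standard Gaussian, multiplies $f_d$ by $\rho^d$.
- **(G3)** A directional derivative lowers Hermite degree by one. Hence $\partial_v\mathcal N=(\mathcal N+1)\partial_v$ and $\partial_v\Pi_D=\Pi_{D-1}\partial_v$ on smooth functions whose derivatives grow at most polynomially.
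- **(G4)** A scalar polynomial of degree at most $D$ satisfies $\|f\|_{L^p}\le p^{D/2}\|f\|_{L^2}$ for $p\ge2$.

We also use the elementary bound

$$d\rho^{2d}\le\frac{1-\rho^d}{1-\rho}\qquad(0\le\rho<1).\tag{4}$$

In a cascade the biases can cancel $\lambda$, and two units can carry a signed value $y$ as $y_+-(-y)_+$. Complex values are carried as pairs of real values. Cascades can be run side by side, which adds their sizes. Each of the following operations takes $O(1)$ further layers:

- forming an affine combination of available values at each node;
- multiplying by $G$ plus a diagonal matrix;
- applying a continuous piecewise linear function at each node.

The size needed is controlled by the number of operands or linear pieces and by the magnitudes of the coefficients.

## B A polynomial surrogate for the optimal coder

### B.1 Smoothing the cost

Put $\delta=\epsilon/24B$ and $\ell=B/\delta$. Let $S_\delta(x)=\operatorname{sign}(x)(|x|-\delta)_+$. With $X_j$ independent and uniform on $[-2^{-j}\delta,2^{-j}\delta]$, define

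$$c(x)=\mathbb E\,C\Big(S_\delta\big(x+\textstyle\sum_{j\ge1}X_j\big)\Big).$$

Then

$$C(S_{2\delta}x)\le c(x)\le C(x),\qquad|c'|\le\ell,\qquad|c^{(k)}|\le B(2^k/\delta)^k\quad(k\ge1).\tag{5}$$

The first part holds because $|\sum X_j|\le\delta$. For the others, note that differentiating the average over $X_j$ gives a difference quotient with step $2^{1-j}\delta$. The first quotient is at most $B/\delta$, and the $j$-th multiplies the bound by at most $2^j/\delta$.

Let $\bar E_\kappa$ be (1) with $c$ in place of $C$, so that $\bar E_\kappa\le E_\kappa$. Suppose that $\bar E_0(f)\le2BM$ and $\|f'-f\|_*\le1$. By Cauchy–Schwarz, replacing $f$ by $f'$ raises the MSE term by at most $3BM\|f'-f\|_*$. Since $3B\le\ell$,

$$\bar E_0(f')\le\bar E_0(f)+2\ell M\|f'-f\|_*.\tag{6}$$

The map $S_{2\delta}$ moves each coefficient by at most $2\delta$ and does not increase roughness. So, for the same $f$, (5) gives

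$$E_\kappa(S_{2\delta}f)\le\bar E_\kappa(f)+\epsilon M/4.\tag{7}$$

### B.2 The surrogate problem

We will need a variance bound at every node whose cost is not quadratic. To obtain it, we let each node choose between two upper bounds for $c$.

Let $E^*=\inf E_\kappa$, and note that $E^*\le E_\kappa(0)\le BM/2$. Choose a coder $f$ with

$$E_\kappa(f)\le\min(E^*+\epsilon M/16,\;BM/2).$$

Then $\mathcal R(f)\le BM/\kappa$. Put

$$\eta=\frac{\kappa\epsilon}{32B},\qquad D=\Big\lceil\frac B\kappa\Big(\frac{32\ell}\epsilon\Big)^2\Big\rceil,$$

and choose $0<\eta_0\le1$ with $\eta_0\mathbb E\|f\|^2\le\epsilon M/16$. No later bound involves $1/\eta_0$.

Each node selects a center $\mu_m\in\mathbb R$ and one of two costs:

$$c_m(x)=\begin{cases}c(x)+2\eta(x-\mu_m)^2+\eta_0x^2&\text{(a nonlinear node)},\\ c(\mu_m)+\ell^2/4\eta+\eta(x-\mu_m)^2+\eta_0x^2&\text{(a quadratic node)}.\end{cases}$$

Both are at least $c(x)$, because $\ell|y|\le\ell^2/4\eta+\eta y^2$.

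Now minimize (1), with $c_m$ in place of $C$, over the node types, the centers, and all polynomial coders of degree at most $D$. For each choice of types, the objective is continuous and coercive on a finite-dimensional space. A minimizer therefore exists. Call its coder $a^\circ$, and fix the corresponding costs $c_m$.

**Lemma 6.** *We have $\bar E_\kappa(a^\circ)\le E^*+\epsilon M/4$ and $\mathcal R(a^\circ)\le2BM/\kappa$. At every nonlinear node, $\operatorname{Var}a^\circ_m\le(2\ell/\eta)^2$.*

*Proof.* Consider the candidate $\Pi_Df$, with every node nonlinear and centered at its mean. By (G1), truncation does not increase roughness, and $\|f-\Pi_Df\|_*\le\epsilon/32\ell$. By (6), truncation costs at most $\epsilon M/16$. The terms in $\eta$ and $\eta_0$ cost at most $\epsilon M/16$ each. So the minimum is at most $E^*+\epsilon M/4\le BM$. Since $c_m\ge c\geq 0$, the first two claims follow.

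Suppose a nonlinear node has mean $\mu$ and standard deviation $\varsigma$. Omitting the term in $\eta_0$, its expected cost is at least $c(\mu)-\ell\varsigma+2\eta\varsigma^2$. As a quadratic node centered at $\mu$, it would pay $c(\mu)+\ell^2/4\eta+\eta\varsigma^2$. Minimality gives $\eta\varsigma^2\le\ell\varsigma+\ell^2/4\eta$, and hence $\varsigma\le2\ell/\eta$. ∎

## C Taylor coefficients of the minimizer

Define $\psi_r(x,v)=\partial_v^ra^\circ(x)/r!$, so that

$$a^\circ(x+v)=\sum_{r=0}^D\psi_r(x,v).$$

These are polynomials, so $v$ may be complex. Likewise put $\beta_r(x,v)=\partial_v^rb(x)/r!$. For Gaussian stimuli, $\beta_1=\Phi^t\Psi v$ and $\beta_r=0$ for $r\ge2$. Let

$$H(x)=G+\operatorname{diag}\big(c_m''(a^\circ_m(x))\big),\qquad\Lambda=\kappa D+1+\sup_x\|H(x)\|.$$

By (5), $\Lambda$ is polynomial. For $1\le r\le D$, define the operator

$$Q_r=\Pi_{D-r}(\kappa\mathcal N+\kappa r+H)\Pi_{D-r}$$

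and the vector $F_r$ with entries

$$F_{r,m}=\beta_{r,m}-\sum_{k=2}^r\frac{c_m^{(k+1)}(a_m^\circ(x))}{k!}\sum_{\substack{r_1+\dots+r_k=r\\ r_i\ge1}}\psi_{r_1,m}\cdots\psi_{r_k,m}.\tag{8}$$

All operators act on the variable $x$, with $v$ held fixed. The sum in (8) involves only $\psi_1,\dots,\psi_{r-1}$, and it vanishes at quadratic nodes.

**Lemma 7.** *We have $Q_r\psi_r=\Pi_{D-r}F_r$. On the range of $\Pi_{D-r}$, which contains $\psi_r$, we have $\kappa I\preceq Q_r\preceq\Lambda I$.*

*Proof.* With the costs $c_m$ fixed, $a^\circ$ minimizes a smooth function over polynomials of degree at most $D$. The first-order condition is

$$(\kappa\mathcal N+G)a^\circ+\Pi_D\big(c_m'(a_m^\circ)\big)_m=\Pi_Db.$$

Apply $\partial_v^r/r!$ for real $v$. By (G3), $\mathcal N$ becomes $\mathcal N+r$ and $\Pi_D$ becomes $\Pi_{D-r}$. By the chain rule, $c_m'(a_m^\circ)$ becomes $c_m''(a^\circ_m)\psi_{r,m}$ plus the double sum in (8). This proves the identity for real $v$. Both sides are polynomials in $v$, so it also holds for complex $v$.

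The second-order condition says that $\mathbb E\langle f,(\kappa\mathcal N+H)f\rangle\ge0$ for every polynomial $f$ of degree at most $D$. Hence $Q_r\succeq\kappa rI$ on the range of $\Pi_{D-r}$. The upper bound holds because $\mathcal N+r\preceq DI$ there. ∎

From now on, $x$, $g$ and $z$ are independent standard Gaussian vectors, and

$$v=z+ig.$$

Here $z$ generates the actual stimulus, while $x$ and $g$ will be frozen into the gains and biases. Every non-constant monomial in $x+ig$ has mean zero, by rotation invariance in the complex plane. Therefore

$$a^\circ(z)=\mathbb E_{x,g}\,a^\circ(z+x+ig)=\mathbb Ea^\circ+\sum_{r=1}^D\mathbb E_{x,g}\,\psi_r(x,v).\tag{9}$$

The monomials $v^\alpha$ are orthogonal, with $\mathbb E|v^\alpha|^2=2^{|\alpha|}\alpha!$. So for $r\ge1$,

$$\mathbb E|\psi_{r,m}|^2=2^r\sum_{|\alpha|=r}\frac{\mathbb E(\partial^\alpha a_m^\circ)^2}{\alpha!}=2^r\sum_d\binom dr\mathbb E(a_m^\circ)_d^2\le3^D\operatorname{Var}a_m^\circ.$$

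By Lemma 6 and (G1), $\|\psi_r\|_*$ is exponential. Also, $\psi_{r,m}$ has degree at most $D$ in $(x,g,z)$. At nonlinear nodes, (G4) therefore gives

$$\|\psi_{r,m}\|_{L^p}\le(3p)^{D/2}\cdot2\ell/\eta\qquad(p\ge2).\tag{10}$$

Finally, $\|\beta_1\|_*^2\le2B^2$, and (8) contains fewer than $2^D$ products, each with an exponentially bounded coefficient. By (10) and Hölder's inequality, $\|F_r\|_*$ is exponential.

## D Construction of the cascade

A *sampled cascade* is a cascade with input $b=\Phi^t\Psi z$ whose gains and biases are measurable functions of $(x,g,\zeta)$. Here $\zeta$ is auxiliary randomness, independent of $(x,g,z)$. Its depth and size are not random. For example, $\beta_1=b+i\Phi^t\Psi g$ is a sampled cascade.

### D.1 Solving the linear systems

**Lemma 8.** *Let $0<\xi\le1$, with $1/\xi$ exponential. Suppose that a sampled cascade $\hat F$ satisfies $\|\hat F-F_r\|_*\le e\le1$. Then some sampled cascade $\hat\psi$ satisfies*

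$$\|\hat\psi-\psi_r\|_*\le e/\kappa+2\xi.$$

*Its depth is larger by a polynomial amount, and its size by an exponential factor.*

*Proof.* Write $\Pi=\Pi_{D-r}$ and $Z=\Pi-Q_r/\Lambda$. By Lemma 7, $\|Z\|\le1-\kappa/\Lambda$ and

$$\psi_r=YF_r,\qquad Y=\Lambda^{-1}\sum_{n\ge0}Z^n\Pi,\qquad\|Y\|\le1/\kappa.$$

We can write $Z=\varphi(\mathcal N)-\Lambda^{-1}\Pi H\Pi$, where $\varphi(d)=1-\kappa(d+r)/\Lambda$ for $d\le D-r$ and $\varphi(d)=0$ otherwise. Both $\Pi$ and $\varphi(\mathcal N)$ are combinations of the projections onto degrees $0,\dots,D$, with coefficients in $[0,1]$.

We first replace these projections by averaging operators. For $0<h\le1/D$ and $0\le k\le D$, consider

$$\frac1{k!\,h^k}\sum_{j=0}^k(-1)^{k-j}\binom kjU_{jh}.\tag{11}$$

By (G2), this operator multiplies degree $d$ by $h^{d-k}S(d,k)$, where $S(d,k)$ is a Stirling number of the second kind. The multiplier is $0$ for $d<k$ and $1$ for $d=k$. For $d>k$ it is at most $3^DDh$, because $S(d,k)\le k^d/k!\le3^kk^{d-k}$. So (11) is within $3^DDh$ of the projection onto degree $k$, in operator norm.

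Make these replacements, and keep the first $n_0$ terms of the series for $Y$. Call the result $\hat Y$, and put $h'=(D+1)3^DDh$. If $n_0h'\le1$, then $\Pi$ changes by at most $h'$ and $Z$ by at most $4h'$. Hence

$$\|\hat Y-Y\|\le\kappa^{-1}\exp(-\kappa n_0/\Lambda)+O(n_0^2h').$$

With $n_0$ polynomial and $1/h$ exponential, we can make this at most $\xi/(\|F_r\|_*+1)$. Let $\bar F=\mathbb E_\zeta\hat F$. Jensen's inequality gives $\|\bar F-F_r\|_*\le e$, so

$$\|\hat Y\bar F-\psi_r\|_*\le\xi+e/\kappa.\tag{12}$$

Next we sample $\hat Y\bar F$. When expanded, $\hat Y$ is a linear combination of words of length $O(n_0)$ in the letters $H$ and $U_{jh}$. The number of words and their coefficients are exponential. To sample a word, read it from the left, starting at the point $x$:

- At a letter $U_\rho$, move the current point $x'$ to $\rho x'+\sqrt{1-\rho^2}\,x''$, where $x''$ is a fresh standard Gaussian vector.
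- At a letter $H$, record the matrix $H(x')$.
- At the end, form $\hat F$ with $x'$ in place of $x$, the same $g$, and a fresh $\zeta$. Multiply it by the ordered product of the recorded matrices.

Each recorded matrix is $G$ plus a bounded diagonal matrix that does not depend on $z$. The result is therefore a sampled cascade with $O(n_0)$ extra layers. By (G2), its conditional mean given $(x,g,z)$ is the word applied to $\bar F$. The final point is standard Gaussian and independent of $(g,z)$, so the sample has norm at most $\Lambda^{n_0}\|\hat F\|_*$.

Summing over words gives a sampled cascade with conditional mean $\hat Y\bar F$ and exponential norm. Averaging $J$ conditionally independent copies divides its conditional variance by $J$. An exponential $J$ brings the average within $\xi$ of $\hat Y\bar F$. Together with (12), this proves the lemma. ∎

### D.2 Forming the products

**Lemma 9.** *Let $0<\gamma\le1$, with $1/\gamma$ polynomial. There is a cascade $y$ of polynomial depth and exponential size with $\|y-a^\circ\|_*\le\gamma$.*

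*Proof.* Let $0<\xi\le1$ be a tolerance to be chosen, and put $X=\xi^{-1/(2D^2)}\ge1$. In each product in (8), clip the real and imaginary parts of every factor to $[-X,X]$. The clipped product is $(2X)^D$-Lipschitz in each factor.

At a nonlinear node, let $\psi_m^{\max}=\max_{1\le r\le D}|\psi_{r,m}|$. Clipping changes a true product only when $\psi_m^{\max}>X$, and then by at most $2(\psi_m^{\max})^D$. By (10), the $L^2$ norm of this change is at most

$$2X^{-2D^2}\big\|(\psi_m^{\max})^{D+2D^2}\big\|_{L^2}\le A_0\,\xi,$$

where $A_0$ is exponential and does not depend on $\xi$.

A node can compute a clipped product to uniform accuracy $\xi$. It performs $O(D)$ real multiplications using $uw=((u+w)^2-(u-w)^2)/4$, with each square replaced by a piecewise linear interpolant. If $1/\xi$ is exponential, then so are the ranges involved and the amplification of errors. Depth $O(D)$ and exponential size then suffice.

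We now construct $\hat\psi_1,\dots,\hat\psi_D$ in order. Let $e_0=0$ and $e_r=\max_{j\le r}\|\hat\psi_j-\psi_j\|_*$. Form $\hat F_r$ from (8), using approximate clipped products of the earlier $\hat\psi_j$. The coefficients in (8) are exponentially bounded functions of $x$, so they can serve as gains. The estimates above give

$$\|\hat F_r-F_r\|_*\le A_1X^D(e_{r-1}+\xi).$$

Provided that this is at most $1$, Lemma 8 yields $\hat\psi_r$ with

$$e_r+\xi\le A_2X^D(e_{r-1}+\xi).$$

Here $A_2\ge A_1\ge1$ are exponential and do not depend on $\xi$. By induction, all these errors are at most $A_2^DX^{D^2}\xi=A_2^D\sqrt\xi$.

Choose $\xi=(\gamma/(2DA_2^D))^2$. Then $1/\xi$ is exponential, the proviso holds at every stage, and $e_D\le\gamma/2D$. Each of the $D$ stages adds polynomial depth and multiplies the size by an exponential factor, with the same bounds at every stage. The total depth is therefore polynomial and the total size exponential.

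By (9), the conditional mean of $\mathbb Ea^\circ+\operatorname{Re}\sum_r\hat\psi_r$ given $z$ is within $\gamma/2$ of $a^\circ$. The fluctuation about that mean has exponential norm. Average over exponentially many independent copies of $(x,g,\zeta)$, which brings the total error below $\gamma$. Some realization of these copies does at least as well as the mean square. Fixing that realization gives $y$. ∎

### D.3 Controlling roughness: proof of Theorem 1

Closeness in mean square does not control roughness, so one more averaging step is needed. Take $y$ from Lemma 9, and put $\rho=1-\gamma$. By (G1), (G2), (4) and the bound $(1-\rho^d)^2\le d\gamma$,

$$\mathcal R(U_\rho(y-a^\circ))\le\gamma M,\qquad\mathcal R(U_\rho a^\circ)\le\mathcal R(a^\circ),\qquad\|U_\rho a^\circ-a^\circ\|_*^2\le2B\gamma/\kappa.$$

For independent standard Gaussian vectors $x_1,\dots,x_J$, let

$$y'(z)=\frac1J\sum_{j=1}^Jy\big(\rho z+\sqrt{1-\rho^2}\,x_j\big).$$

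For fixed $x_j$ this is a cascade, since each copy of $y$ only has its input gains rescaled and its first biases shifted.

Both $y'$ and its gradient are averages of conditionally independent terms, with means $U_\rho y$ and $\nabla U_\rho y$. Hence, using (G1), the expectation over the $x_j$ of

$$\mathcal R(y'-U_\rho y)+M\|y'-U_\rho y\|_*^2\tag{13}$$

is at most $2\mathcal R(y)/J$. If $y$ has depth $L$ and size $K$, then

$$\mathcal R(y)\le(BK^2)^{2L}\|\Phi^t\Psi\|_F^2\le(BK^2)^{2L}B^2M.$$

The factor multiplying $M$ is exponential. So for an exponential $J$ we can fix the $x_j$ so that (13) is at most $\gamma M$. The triangle inequality now gives

$$\|y'-a^\circ\|_*\le2\sqrt\gamma+\sqrt{2B\gamma/\kappa},\qquad\sqrt{\mathcal R(y')}\le\sqrt{\mathcal R(a^\circ)}+2\sqrt{\gamma M}.$$

By (6) and Lemma 6, a polynomial choice of $1/\gamma$ ensures that

$$\bar E_\kappa(y')\le\bar E_\kappa(a^\circ)+\epsilon M/4\le E^*+\epsilon M/2.$$

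Finally, let $\tilde a=S_{2\delta}(y')=(y'-2\delta)_+-(-y'-2\delta)_+$. This is a cascade of polynomial depth and exponential size. By (7), $E_\kappa(\tilde a)\le E^*+\epsilon M$. ∎

## E Non-Gaussian stimuli

We prove Theorem 2. Here "bounded" means bounded in terms of $B,\kappa,\epsilon,q$ and $\sigma$.

The linearity of $s$ in $z$ was used only to bound and compute the $\beta_r$, and in Appendix D.3. The latter step applies unchanged to a cascade driven by $z$, whose roughness is at most $M$ times its squared Lipschitz constant. It remains to show that $\|\beta_r\|_*$ is bounded, and that sampled cascades approximate $\beta_r$ to any prescribed accuracy with dimension-free depth and size.

Put $\chi^j_r=\partial_v^rs^j(x)/r!$, so that $\beta_r=\Phi^t\chi^q_r$. Then $\chi_1^0=\Psi_0v$ and $\chi_r^0=0$ for $r\ge2$. The chain rule gives

$$\chi_r^j=\Psi_j\sum_{k=1}^r\frac{\sigma^{(k)}(s^{j-1}(x))}{k!}\sum_{\substack{r_1+\dots+r_k=r\\r_i\ge1}}\chi^{j-1}_{r_1}\cdots\chi_{r_k}^{j-1},\tag{14}$$

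with products taken entry by entry.

We claim that for $1\le r\le D$, the Gram matrix of the tensors $\nabla^rs^j_m(x)$, indexed by $m$, has bounded operator norm uniformly in $x$. This is clear for $j=0$.

For the induction step, $\nabla^r\sigma(s_m^{j-1})$ is a sum of boundedly many terms. Each is a bounded scalar times a tensor product of derivatives of $s_m^{j-1}$, up to a permutation of indices. The Gram matrix of such tensor products is the entrywise product of the factors' Gram matrices. By Schur's inequality, its norm is at most the product of their norms. Bounded diagonal scaling, summation and multiplication by $\Psi_j$ all preserve boundedness. This proves the claim.

In particular, the diagonal entries $\|\nabla^rs_m^j(x)\|_F^2$ are bounded. Given $x$, each $\chi^j_{r,m}$ is thus a polynomial of degree $r$ in $(z,g)$ with bounded second moment. By (G4), each of its moments is bounded, uniformly in $m$ and $x$. This bounds $\|\beta_r\|_*$.

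To approximate (14), first choose a clipping level that makes the clipping error small. Then approximate the clipped products as in Appendix D.2. Finally, approximate layer $j-1$ accurately enough for the resulting Lipschitz constant. Induction on $j$ completes the proof. ∎

## F Proofs of the system properties

**Proof of Proposition 3.** The steady state of layer $l$ is $\Gamma^l$-Lipschitz in $b$. With $e^0=0$, equation (2) gives, for almost every $t$,

$$\tau\frac d{dt}\|e^l\|\le-\|e^l\|+\Gamma\|e^{l-1}\|+\tau\Gamma^l\|\dot b\|.$$

Multiplying by $(2\Gamma)^{-l}$ and summing gives $\tau\dot V\le-V/2+\tau\|\dot b\|$. Integration proves the first claim. The output error is at most $2\|e^L\|$, which proves the second. ∎

**Proof of Theorem 4.** Let $\tilde a$ be the cascade from Theorem 1 for $\kappa=1-\rho$ and accuracy $\epsilon/4$. Define $\delta$, $\ell$ and $c$ from $\epsilon$ as in Appendix B.1. Put $\Delta=(\epsilon/14B)^4$, so that $\sqrt\Delta\le\epsilon/8\ell$.

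Suppose that a coder $a$ violates the second alternative. By (G2),

$$2\sum_d(1-\rho^d)\,\mathbb E\|a_d\|^2=\mathbb E\|a(s)-a(s')\|^2<\Delta M.$$

We may assume that $E_0(a)\le BM/2$, since otherwise it suffices to treat the zero coder. Put $f=U_\rho a$. Jensen's inequality gives $\|f-a\|_*\le\sqrt\Delta$, and (4) gives $\kappa\mathcal R(f)\le\Delta M/2$. By (6) and (7),

$$E_\kappa(S_{2\delta}f)\le E_0(a)+2\ell\sqrt\Delta\,M+\Delta M/4+\epsilon M/4\le E_0(a)+3\epsilon M/4.$$

Therefore

$$E_0(\tilde a)\le E_\kappa(\tilde a)\le E_\kappa(S_{2\delta}f)+\epsilon M/4\le E_0(a)+\epsilon M.\qquad∎$$

**Proof of Proposition 5.** Let $s$ be standard Gaussian in $\mathbb R^3$, and let $C(x)=\frac12$ for $x\ne0$. The dictionary consists of the three coordinate vectors and $\phi_4=(\sqrt{1-2\omega^2},\omega,\omega)$, with $\omega>0$ small. This problem is $2$-admissible. Put $f(x)=\frac12\min(x^2,1)$ and $E'=3\,\mathbb Ef(s_1)$.

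Hard thresholding in the coordinate basis has energy $\sum_if(s_i)$. Projection onto the first and fourth elements has energy at most $1+(s_2-s_3)^2/4$. The second choice is better by at least $1/4$ whenever all $|s_i|>1$ and $|s_2-s_3|<1$. This event has positive probability. Hence $\inf E_0\le E'-8\epsilon_0$ for some $\epsilon_0>0$ that does not depend on $\omega$.

On the other hand, any coefficient vector has energy at least

$$f(s_1)+f(s_2-\omega a_4)+f(s_3-\omega a_4).$$

For a cascade, $|\tilde a_4(s)-\tilde a_4(0)|\le\sqrt2\,\Gamma^L\|s\|$. The function $f$ is $1$-Lipschitz. Also, $\mathbb Ef(s_2-\theta)\ge\mathbb Ef(s_2)$ for every constant $\theta$, because centered intervals have the largest Gaussian measure for their length. Thus $E_0(\tilde a)\ge E'-O(\omega\Gamma^L)$.

For small enough $\omega$, the gap is at least $4\epsilon_0=\epsilon_0M$. Direct sums of this dictionary give the same gap per node for arbitrarily large $M$. ∎
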